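# A Direct Proof of Universality for Reservoirs without Fading Memory

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Sugiura, Ariizumi, Asai, and Azuma that a bounded causal reservoir with the neighborhood separation property is universal. The original proof completes a metric space of inputs, extends the target and the reservoir to the completion, and develops a Stone–Weierstrass theorem for discontinuous functions. All three steps can be avoided. We truncate the memory of the target, select finitely many reservoir outputs by one covering argument, and write the readout as a Bernstein polynomial. The theorem is obtained at full strength, for any set of outputs and without continuity or fading memory of the reservoir. Beyond elementary compactness, the proof uses only the Arzelà–Ascoli theorem and Markov's inequality.**

***Index Terms*—Bernstein polynomial, fading memory, reservoir computing, universal approximation.**

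## I. Introduction

RESERVOIR computing (RC) approximates a dynamical system, the target, by applying a trained static map, the readout, to the outputs of a fixed system, the reservoir [1], [2]. A reservoir is called universal when a suitable readout exists for every admissible target and every accuracy.

Boyd and Chua [3] and Maass et al. [2] derived universality from the Stone–Weierstrass theorem, with fading memory supplying the required continuity. Sugiura et al. [4] showed that fading memory is needed only in the target. For the reservoir, it suffices to assume boundedness, causality, and the neighborhood separation property (NSP). The same authors later obtained universal reservoirs with finitely many outputs [5] and proved that the NSP is also necessary [6]. Roig et al. [7] transferred the theory to discrete time. They retain the compactified input space and assume that the target extends continuously to it.

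Two difficulties account for the length of the proof in [4]. The first is that inputs of different lengths must be made into a compact metric space, to which the target must be extended continuously. The second is that the reservoir is discontinuous and is undefined on the added points. This is handled by a new version of the Stone–Weierstrass theorem and an auxiliary family of functionals.

This paper removes the two difficulties as follows:

(i) We treat an input and its length as independent coordinates and truncate the memory of the target. Neither the target nor the reservoir then has to be extended.

(ii) We apply compactness to pairs of inputs on which the truncated target differs by at least $\varepsilon$. This selects finitely many outputs, for which the readout is given by a formula.

The individual techniques have earlier sources. Compactness of Lipschitz inputs in a weighted norm is due to Boyd and Chua [3], and inputs and lengths are already treated separately within the compactness proof in [4, Appendix C]. Truncation is the idea behind approximately finite memory [8]. The condition produced in (ii) belongs to the classical approximation theory of bounded functions [9] and is related to the inverse-map conditions of [5], [6]. The final estimate is Bernstein's argument [10]. Our contribution is the resulting proof of the theorem in [4].

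Section II states the theorem and prepares the inputs and the target. Section III constructs the readout and compares the proofs. Section IV gives the conclusion.

*Notation:* We write $\mathbb{R}_+=[0,\infty)$ and $\mathbb{R}_-=(-\infty,0]$, and $\|\cdot\|$ is the Euclidean norm. The restriction of a function $v$ to $[-t,0]$ is $v^{[t]}$, and $v^{[\infty]}=v$.

## II. RC Represented by Functionals

### A. Operators and Functionals

The setting is that of [4]. Fix a nonempty compact set $A\subset\mathbb{R}^n$ and $K\ge0$. Let $U$ and $V$ be the sets of $K$-Lipschitz functions with values in $A$, defined on $\mathbb{R}_+$ and $\mathbb{R}_-$, respectively. An *operator* $F$ assigns a function $Fu:\mathbb{R}_+\to\mathbb{R}$ to each $u\in U$. It is *bounded* if $\sup_{u,t}|Fu(t)|<\infty$, and *causal* if $Fu(t)$ depends only on $t$ and the restriction of $u$ to $[0,t]$. A *reservoir* is any set of operators.

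**Definition 1.** *The target class $\mathbb{F}^*$ consists of the operators $F$ with the following three properties.*

(i) *Continuity in the input: for any $u\in U$, $t\ge0$, and $\varepsilon>0$, there is a $\delta>0$ such that, for all $u'\in U$,*
$$\max_{\tau\in[0,t]}\|u(\tau)-u'(\tau)\|<\delta\ \Rightarrow\ |Fu(t)-Fu'(t)|<\varepsilon .$$

(ii) *Equicontinuity: the family $\{Fu\mid u\in U\}$ is equicontinuous at every $t\ge0$.*

(iii) *Fading memory: for any $\varepsilon>0$, there are $\delta>0$ and $T\ge0$ such that, for all $u,u'\in U$ and $t,t'\ge T$,*
$$\max_{\tau\in[-T,0]}\|u(t+\tau)-u'(t'+\tau)\|<\delta\ \Rightarrow\ |Fu(t)-Fu'(t')|<\varepsilon .$$

Every target is causal by (i).

Let $V^{\mathrm{res}}=\{v^{[t]}\mid v\in V,\ 0\le t<\infty\}$ and $H=V^{\mathrm{res}}\cup V$. We call the elements of $H$ *histories* and write $\lambda(h)\in[0,\infty]$ for the length of the domain of $h$. A finite history $h$ of length $t$ defines an input $\sigma(h)\in U$, and a causal operator $F$ defines a *corresponding functional* $f:V^{\mathrm{res}}\to\mathbb{R}$, by
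$$\sigma(h)(\tau)=h(\min\{\tau-t,0\}),\qquad f(h)=(F\sigma(h))(t). \tag{1}$$

Conversely, given $u\in U$ and $t\ge0$, define $v\in V$ by $v(\tau)=u(\max\{t+\tau,0\})$. Then $\sigma(v^{[t]})$ agrees with $u$ on $[0,t]$, so
$$Fu(t)=f(v^{[t]})\qquad\text{for every causal }F. \tag{2}$$
It is therefore enough to approximate functionals uniformly on $V^{\mathrm{res}}$.

### B. Previous Work

Let $w:\mathbb{R}_+\to(0,1]$ be non-increasing with limit $0$. Let $\theta:\mathbb{R}_+\to\mathbb{R}_+$ be continuous, strictly increasing, and bounded, with limit $\theta(\infty)$. For a function $v$ on $[-t,0]$ or $\mathbb{R}_-$, put $\|v\|_w=\sup_\tau w(-\tau)\|v(\tau)\|$. For $h,h'\in H$ and $s=\min\{\lambda(h),\lambda(h')\}$, put
$$d(h,h')=\big\|h^{[s]}-h'^{[s]}\big\|_w+\big|\theta(\lambda(h))-\theta(\lambda(h'))\big|. \tag{3}$$
We write the set of finite histories near $h\in H$ as
$$N^{\mathrm{res}}_\delta(h)=\{h'\in V^{\mathrm{res}}\mid d(h,h')<\delta\}.$$

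Every pair $(w,\theta)$ admitted in [4] is admitted here. That paper imposes a further condition to obtain the triangle inequality for $d$, which we do not use.

**Definition 2.** *Let $\mathbb{F}$ be a set of causal operators and $\mathscr{F}$ the set of corresponding functionals. The reservoir $\mathbb{F}$ has the NSP if, for any distinct $h,h'\in H$, there are $\delta>0$ and a finite tuple $\mathbf{f}$ of elements of $\mathscr{F}$ such that*
$$\overline{\mathbf{f}(N^{\mathrm{res}}_\delta(h))}\cap\overline{\mathbf{f}(N^{\mathrm{res}}_\delta(h'))}=\emptyset. \tag{4}$$

The main theorem of [4] is the following.

**Theorem 1** ([4, Theorem 5])**.** *Let $\mathbb{F}$ be a set of bounded causal operators with the NSP. For any $F^*\in\mathbb{F}^*$ and $\varepsilon>0$, there are $F_1,\dots,F_m\in\mathbb{F}$ and a polynomial $p:\mathbb{R}^m\to\mathbb{R}$ such that*
$$|F^*u(t)-p(F_1u(t),\dots,F_mu(t))|<\varepsilon\qquad(u\in U,\ t\ge0).$$

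### C. Product Space

We parametrize histories by the set $X=V\times[0,\infty]$, through the surjection $\pi:X\to H$ given by $\pi(v,t)=v^{[t]}$. On $X$ we use the product metric
$$\rho\big((v,t),(v',t')\big)=\|v-v'\|_w+|\theta(t)-\theta(t')|.$$
Restriction cannot increase a supremum, so
$$d(\pi(x),\pi(x'))\le\rho(x,x')\qquad(x,x'\in X). \tag{5}$$

**Proposition 1.** *The space $X$ is compact. A sequence $(v_k,t_k)$ converges to $(v,t)$ if and only if $v_k\to v$ uniformly on bounded intervals and $t_k\to t$ in $[0,\infty]$.*

Appendix A contains the proof.

### D. Truncation

Let $f^*$ correspond to $F^*\in\mathbb{F}^*$. Given $\varepsilon>0$, take $T$ from Definition 1(iii) and define $g:H\to\mathbb{R}$ by
$$g(h)=f^*\big(h^{[\min\{\lambda(h),T\}]}\big). \tag{6}$$
The function $g$ reads at most the last $T$ units of time. It is thus defined on infinite histories without taking a limit.

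**Proposition 2.** *We have $|f^*-g|<\varepsilon$ on $V^{\mathrm{res}}$, and $g\circ\pi$ is continuous on $X$.*

Appendix B contains the proof.

## III. Readout without the Stone–Weierstrass Theorem

### A. Selection of Outputs

The first lemma says that finitely many reservoir outputs, known to finite precision, determine $g$ to within $\varepsilon$.

**Lemma 1.** *Let $\mathbb{F}$ be as in Theorem 1, and let $g:H\to\mathbb{R}$ be such that $g\circ\pi$ is continuous. For any $\varepsilon>0$, there are a finite tuple $\mathbf{f}$ of elements of $\mathscr{F}$ and an $\eta>0$ such that, for all $h,h'\in V^{\mathrm{res}}$,*
$$\|\mathbf{f}(h)-\mathbf{f}(h')\|<\eta\ \Rightarrow\ |g(h)-g(h')|<\varepsilon. \tag{7}$$

*Proof of Lemma 1.* The set
$$C=\{(x,x')\in X\times X\mid |g(\pi(x))-g(\pi(x'))|\ge\varepsilon\}$$
is closed, and hence compact by Proposition 1. If $C$ is empty, any $\mathbf{f}$ and $\eta$ satisfy (7), so assume that it is nonempty.

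For $c=(a,a')\in C$, the histories $\pi(a)$ and $\pi(a')$ are distinct because $g$ differs on them. The NSP gives a radius $\delta_c$ and a tuple $\mathbf{f}_c$ for this pair. Since $\mathbf{f}_c$ is bounded, the disjoint closures in (4) are compact. Thus, for some $\eta_c>0$,
$$\|\mathbf{f}_c(h)-\mathbf{f}_c(h')\|\ge\eta_c\qquad\big(h\in N^{\mathrm{res}}_{\delta_c}(\pi(a)),\ h'\in N^{\mathrm{res}}_{\delta_c}(\pi(a'))\big). \tag{8}$$

Let $O_c$ be the product of the open $\rho$-balls of radius $\delta_c$ about $a$ and $a'$. Choose finitely many $O_c$ that cover $C$. Let $\mathbf{f}$ be the concatenation of their tuples $\mathbf{f}_c$, and let $\eta$ be the least of their $\eta_c$.

Suppose that finite histories $h=\pi(x)$ and $h'=\pi(x')$ satisfy $|g(h)-g(h')|\ge\varepsilon$. Then $(x,x')$ lies in $C$, and so in one of the chosen $O_c$. By (5) and (8),
$$\|\mathbf{f}(h)-\mathbf{f}(h')\|\ge\|\mathbf{f}_c(h)-\mathbf{f}_c(h')\|\ge\eta .$$
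This is the contrapositive of (7). □

### B. Polynomial Readout

Once (7) holds, no topology on the inputs is needed.

**Lemma 2.** *Let $D$ be a nonempty set. Let $\mathbf{f}:D\to\mathbb{R}^m$ and $g:D\to\mathbb{R}$ be bounded, and suppose that $\varepsilon,\eta>0$ satisfy (7) for all $h,h'\in D$. Then some polynomial $p$ satisfies $|g-p\circ\mathbf{f}|<2\varepsilon$ on $D$.*

*Proof of Lemma 2.* A translation and a dilation of $\mathbb{R}^m$ preserve polynomials and only rescale $\eta$. We may therefore assume that $\mathbf{f}(D)\subset[0,1]^m$. Let $M=\sup_D|g|$, and let $L$ be a positive integer.

For each $k\in\{0,\dots,L\}^m$, choose $h_k\in D$ with $\|\mathbf{f}(h_k)-k/L\|<\eta/2$ if such an element exists. Otherwise, choose $h_k\in D$ arbitrarily. Define
$$p(y)=\sum_{k}g(h_k)\prod_{j=1}^m\binom{L}{k_j}y_j^{k_j}(1-y_j)^{L-k_j}. \tag{9}$$

Fix $h\in D$ and put $y=\mathbf{f}(h)$. Then $p(y)=\mathbb{E}[g(h_Z)]$, where the coordinates $Z_j$ of $Z$ are independent binomial variables with parameters $L$ and $y_j$. We have
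$$\mathbb{E}\|Z/L-y\|^2=\sum_{j=1}^m\frac{y_j(1-y_j)}{L}\le\frac{m}{4L}.$$
By Markov's inequality, the event $\|Z/L-y\|\ge\eta/2$ has probability at most $m/(L\eta^2)$.

Outside this event, $h$ itself is a candidate for $h_Z$, so the chosen $h_Z$ satisfies $\|\mathbf{f}(h_Z)-Z/L\|<\eta/2$. Then $\|\mathbf{f}(h)-\mathbf{f}(h_Z)\|<\eta$, and (7) gives $|g(h)-g(h_Z)|<\varepsilon$. On the event, this difference is at most $2M$. Hence
$$|g(h)-p(\mathbf{f}(h))|\le\mathbb{E}|g(h)-g(h_Z)|\le\varepsilon+\frac{2Mm}{L\eta^2}.$$
Any $L>2Mm/(\varepsilon\eta^2)$ gives the result. □

### C. Universality

*Proof of Theorem 1.* Given $F^*$ and $\varepsilon$, define $g$ by (6). By Propositions 1 and 2, $g\circ\pi$ is continuous on a compact space, so $g$ is bounded. Lemma 1 gives a bounded tuple $\mathbf{f}=(f_1,\dots,f_m)$ satisfying (7). Lemma 2 with $D=V^{\mathrm{res}}$ then gives a polynomial $p$ such that
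$$|f^*-p\circ\mathbf{f}|\le|f^*-g|+|g-p\circ\mathbf{f}|<3\varepsilon\qquad\text{on }V^{\mathrm{res}}.$$
Let $F_1,\dots,F_m\in\mathbb{F}$ be operators corresponding to $f_1,\dots,f_m$. By (2),
$$|F^*u(t)-p(F_1u(t),\dots,F_mu(t))|<3\varepsilon\qquad(u\in U,\ t\ge0).$$
Since $\varepsilon$ is arbitrary, the theorem follows. □

The same two lemmas also prove the extended Stone–Weierstrass theorem [4, Theorem 4], which concerns bounded functions separating neighborhoods in a compact metric space $E$. In the proof of Lemma 1, replace $X$, $H$, and $V^{\mathrm{res}}$ by $E$, take $d=\rho$ to be its metric, and let $\pi$ be the identity. Then apply Lemma 2 with $D=E$.

### D. Comparison

The table shows what replaces each part of the original proof. Numbers in the middle column refer to [4].

| Task | Proof in [4] | Present proof |
|---|---|---|
| Compact domain | Triangle inequality and compactness for inputs of different lengths (Propositions 2, 4, 5) | Product of two compact spaces |
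| Target | Continuity, existence of limits at infinite histories, and continuity of the extension (Propositions 6, 7, Lemma 7) | Continuity of the truncation (6) |
| Reservoir at infinite histories | Extension by zero, auxiliary functionals, and a second separation argument (Lemma 6) | Not needed |
| Approximation | Lattice closure, Urysohn's lemma, the Stone–Weierstrass theorem, and two successive covers (Lemmas 1–3, Theorem 4) | One cover and formula (9) |

The proof in [4] is the simplest earlier proof of the full statement that we know. We have not examined the proofs in [5], [6], or the supplement of [7], whose stated aims are existence, necessity, and the discrete-time case.

## IV. Conclusion

We have proved that a bounded causal reservoir with the NSP is universal, without invoking an approximation theorem or any lemma of [4]. The NSP is used once, to show that finitely many outputs determine the truncated target to a prescribed accuracy. The readout is then a Bernstein average of finitely many values of the target. Its degree is bounded explicitly in terms of the accuracy, the size of the target, the number $m$ of outputs, and the normalized margin $\eta$. The last two quantities come from compactness, so the argument gives no rate from the NSP alone.

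## Appendix A: Proof of Proposition 1

The function $\theta$ is a homeomorphism from $[0,\infty]$ onto $[\theta(0),\theta(\infty)]$. This settles both claims for the second factor of $X$.

For $v,v'\in V$ and $R\ge0$, let $\Delta_R=\max_{\tau\in[-R,0]}\|v(\tau)-v'(\tau)\|$. Then
$$w(R)\,\Delta_R\le\|v-v'\|_w\le\Delta_R+w(R)\operatorname{diam}A .$$
Since $w(R)$ is positive and tends to $0$, convergence in $V$ is uniform convergence on bounded intervals. By the Arzelà–Ascoli theorem, every uniformly bounded sequence of $K$-Lipschitz functions on $\mathbb{R}_-$ has a subsequence converging in this sense. For a sequence in $V$, the limit is again $K$-Lipschitz with values in $A$. Thus $V$ is compact, and so is $X$. □

## Appendix B: Proof of Proposition 2

Let $h\in V^{\mathrm{res}}$ have length $t$. If $t\le T$, then $g(h)=f^*(h)$. If $t>T$, then
$$\sigma(h)(t+\tau)=h(\tau)=\sigma(h^{[T]})(T+\tau)\qquad(-T\le\tau\le0),$$
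and Definition 1(iii) gives $|f^*(h)-g(h)|<\varepsilon$.

For continuity, let $(v_k,t_k)\to(v,t)$ in $X$. Put
$$s_k=\min\{t_k,T\},\quad s=\min\{t,T\},\quad u_k=\sigma(v_k^{[s_k]}),\quad u=\sigma(v^{[s]}).$$
By Proposition 1 and (1), we have $s_k\to s$ and
$$\sup_{\tau\ge0}\|u_k(\tau)-u(\tau)\|\le\max_{\tau\in[-T,0]}\|v_k(\tau)-v(\tau)\|+K|s_k-s|\to0 .$$
The values of $g\circ\pi$ at $(v_k,t_k)$ and $(v,t)$ are $F^*u_k(s_k)$ and $F^*u(s)$, and
$$|F^*u_k(s_k)-F^*u(s)|\le|F^*u_k(s_k)-F^*u_k(s)|+|F^*u_k(s)-F^*u(s)| .$$
The first term on the right tends to $0$ by Definition 1(ii), and the second by Definition 1(i). □
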